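# Selection, Blending and an All-or-Nothing Law for the Out-of-Sample Sharpe Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor fits $n$ models on $T$ years of data. One of them, she does not know which, has an expected out-of-sample Sharpe ratio of at least $a$. How much of it can she secure? The answer depends on a threshold $L$, which is asymptotically $2\sqrt{\log\log n/T}$ for nested models and $2\sqrt{\log n/T}$ for large uncorrelated models. We show that (1) below the threshold no portfolio rule secures a non-vanishing Sharpe ratio, whereas above it an explicit blend of the fitted portfolios secures all of $a$, up to a vanishing error. We also show that (2) a rule which selects a single model secures at most $(a-L)_+$ to first order, and that the Sharpe Ratio Information Criterion (SRIC) attains this bound.

## 1. Introduction

A fitted strategy tends to have a lower Sharpe ratio on new data than on the data used to fit it. Paulsen and Söhl (2020) determined by how much. If maximizing over $k$ parameters and $T$ years gives the in-sample Sharpe ratio $\hat\rho$, then
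$$\mathrm{SRIC}=\hat\rho-\frac{k}{T\hat\rho}$$
is unbiased for the out-of-sample Sharpe ratio. They propose to compare models by SRIC and to hold the winner. Unbiasedness for each model does not tell us how the winner performs, and their evidence on this point comes from simulations and examples.

Consider, as in those examples, an investor who orders her factors and fits the Markowitz portfolio on the first two, the first three, and so on. Suppose that one of these $n$ fits has an expected out-of-sample Sharpe ratio of at least $a$, net of its own estimation error. What can she guarantee without knowing which one it is? And should she select a model at all?

We answer both questions for nested and for uncorrelated models. With $L$ the threshold from the abstract, the best guarantees are, to first order,
$$\underbrace{(a-L)_+}_{\text{selecting one model}}\qquad\text{and}\qquad\underbrace{a\cdot\mathbf 1\{a>L\}}_{\text{holding any portfolio}}.\tag{1}$$
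The first is attained by SRIC. The second is attained by a blend whose weights are an explicit function of the SRIC values and do not depend on $a$. For instance, at $a=2L$ every selection criterion can lose half of the Sharpe ratio, while the loss of the blend tends to zero.

The reason for the jump is diversification. A selection criterion is misled when very many models trail the best one by about $L$, so that one of them wins by luck. If $a>L$, these competitors have positive Sharpe ratios themselves, and many weakly correlated profitable strategies together beat the best single one. Thus either the best model can be recognized or it is not needed.

Earlier work on out-of-sample Sharpe ratios mostly concerns a single fitted model. Pav (2014) bounds its expected Sharpe ratio, Pav (2020) gives approximate confidence bounds, and Kan, Wang and Zheng (2024) derive exact distributions. Bailey and López de Prado (2014) and Pav (2026) correct the Sharpe ratio of the best of many fixed strategies. Da, Nagel and Xiu (2024) study the Sharpe ratio that is feasible when mean returns are drawn from a prior, a viewpoint we use for our impossibility results.

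For mean-variance utility, or equivalently squared error, there is a developed theory of combining estimators (Leung and Barron 2006; Dalalyan and Salmon 2012; Bellec 2018). The utility of a suitably shrunken fit is approximately its squared Sharpe ratio, and these results bound the loss of utility by a multiple of $1/T$ times the logarithm of the number of candidates. When $a$ is comparable to $L$, this is at least a fixed fraction of $a^2$. Our loss in squared Sharpe ratio is $O(\log(Ta^2)/T)$, however many models there are, once $a$ clears the threshold.

For nested fits, Kneip (1994), Chernousova, Golubev and Krymova (2013) and Bellec and Yang (2020) obtain utility bounds that do not depend on $n$. Their benchmark in this case is the unshrunken fit, whose utility is negative for a large model with a moderate Sharpe ratio. By (1), no bound of that kind holds for the Sharpe ratio.

To our knowledge neither law in (1) has been stated before, but several ingredients are borrowed. Applying Stein's identity to a data-dependent mixture goes back to George (1986) and Leung and Barron (2006). An iterated logarithm caused by geometrically spaced dimensions is familiar from adaptive testing (Spokoiny 1996; Ingster and Suslina 2003). The term "all-or-nothing" is taken from Reeves, Xu and Zadik (2019), where it describes recovery under a fixed prior. Here the positive half holds for every mean vector, including those for which the best model cannot be identified.

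Section 2 fixes the set-up and Section 3 states the all-or-nothing law. Section 4 treats selection and compares SRIC with AIC. Sections 5 to 7 contain applications, extensions and the conclusion. The proofs are in the appendix.

## 2. Set-Up

We use the framework of Paulsen and Söhl (2020). Returns have a known covariance matrix $\Sigma$ of full rank, and their observed mean is normal with unknown expectation and covariance $\Sigma/T$. After a linear change of coordinates we observe
$$X\sim N(\mu,I).$$
A portfolio of unit volatility is then a unit vector $u$, with out-of-sample Sharpe ratio $\mu^\top u$. **From now on Sharpe ratios are measured in units of $1/\sqrt T$.**

A model $m\in\{1,\dots,n\}$, where $n\ge2$, is a linear subspace of dimension $d_m=k_m+1\ge2$. Let $P_m$ be the orthogonal projection onto it. Table 1 collects the notation.

| Symbol | Definition | Description |
|---|---|---|
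| $R_m$ | $\Vert P_mX\Vert$ | in-sample Sharpe ratio |
| $u_m$ | $P_mX/R_m$ | fitted portfolio |
| $\hat\tau_m$ | $\mu^\top u_m$ | out-of-sample Sharpe ratio |
| $a_m$ | $\mathbb E[\hat\tau_m]$ | its expectation |
| $S_m$ | $R_m-k_m/R_m$ | SRIC |

**Table 1:** Quantities attached to model $m$.

Theorem 3.1 of Paulsen and Söhl (2020) states that
$$\mathbb E[S_m]=a_m\quad\text{for every }\mu.\tag{2}$$

We study two families of models. Each comes with weights $\pi_m$ that discount models with many close neighbours.

**Example 2.1 (Nested models).** There are $n+1$ return streams and model $m$ uses the first $m+1$, so that $k_m=m$. We put $\pi_m=1/m$ for $m<n$ and $\pi_n=1$.

**Example 2.2 (Uncorrelated models).** The models use mutually uncorrelated groups of return streams, so that $P_jP_m=0$ for $j\ne m$. We put $\pi_m=1$.

In both examples we choose coordinates, by Gram–Schmidt, so that every model is spanned by coordinate vectors. The effective number of models and the threshold are
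$$J=\sum_m\pi_m,\qquad L=2\sqrt{\log J}.$$
Thus $J=n$ for uncorrelated models and $J=\log n+O(1)$ for nested models. In both cases $2\le J\le n$.

**Definition 2.3 (Guarantee).** A *portfolio rule* $u$ assigns a unit vector to $X$, possibly at random. It is a *selection rule* if it always returns one of $u_1,\dots,u_n$. Its *guarantee* at level $a>0$ is
$$\mathcal G(u,a)=\inf\big\{\mathbb E_\mu[\mu^\top u]\;:\;\mu\text{ such that }\max\nolimits_m a_m\ge a\big\}.$$

For Gaussian returns $X$ is sufficient, so randomized rules cover procedures that use the whole return history, such as cross-validation.

No rule guarantees more than $a$. To see this, draw $\mu$ uniformly from the sphere in model 1 on which $a_1=a$. The posterior mean is a positive multiple of $u_1$, so on average no rule beats $u_1$.

We write $x_+$ and $x_-$ for positive and negative parts, and $C$ for absolute constants.

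## 3. Main Theorem

Let $\ell=L+1$ and define the continuous nondecreasing function
$$\phi(s)=\begin{cases}s_+/J,&s\le1,\\ e^{(s-1)^2/4}/J,&1\le s\le\ell,\\ e^{(s^2-\ell^2)/16},&s\ge\ell.\end{cases}$$
The *SRIC blend* is
$$u^{B}=\frac{v}{\|v\|},\qquad v=\sum_m\pi_m\,\phi(S_m)\,u_m,\tag{3}$$
with $u^B=u_1$ if $v=0$. Below the threshold the weights rise steeply, which suppresses models that contain only noise. Above it they rise more slowly, which preserves diversification.

**Theorem 3.1 (All).** *Let the models be nested or uncorrelated. If $a\ge2$ and $a\ge L+5\sqrt{\log a}$, then*
$$\mathcal G(u^B,a)\ \ge\ a-C\,\frac{\log a}{a}.$$

*Proof.* See Appendix 8.2.

The constant depends neither on the number of models nor on their dimensions. The sampling error of a single Sharpe ratio is $1$ in our units, so for large $a$ the cost of not knowing the best model is a vanishing fraction of one standard error.

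Slightly below the threshold, nothing can be guaranteed.

**Theorem 3.2 (Nothing).** *Let $n\to\infty$, and let the models be nested, or uncorrelated with all $d_m\ge(\log n)^5$. If $0<a\le L-4\sqrt{\log L}$, then*
$$\sup_u\mathcal G(u,a)\to0,$$
*where the supremum is over all portfolio rules.*

*Proof.* See Appendix 8.3.

The form of $L$ has a simple explanation. The fitted portfolios of nested models $j<m$ have correlation $R_j/R_m$, which is about $\sqrt{j/m}$ when the signal is weak. A chain of length $n$ therefore contains of the order of $\log n$ distinct bets. Moreover, in a large model without signal, $R_m-\sqrt{k_m}$ has variance close to $1/2$ and $S_m\approx2(R_m-\sqrt{k_m})$, so SRIC has variance close to $2$. This turns the familiar $\sqrt{2\log J}$ for $J$ fixed strategies into $2\sqrt{\log J}$ for fitted ones.

## 4. Model Selection

### 4.1. Sharpe Information Criterion

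Let $\hat m$ maximize $S_m$.

**Theorem 4.1 (Selection by SRIC).** *For every $\mu$ the following holds.*

1. *For any $n$ models, of any dimensions and with any overlap,*
$$\mathbb E[\hat\tau_{\hat m}]\ge\max_m a_m-2\sqrt{\log(2en)}.$$
2. *For nested or uncorrelated models,*
$$\mathbb E[\hat\tau_{\hat m}]\ge\big(\max_m a_m-L-C\big)_+.$$

No other criterion improves on this to first order.

**Theorem 4.2 (Limit of selection).** *Let the models be as in Theorem 3.2. For all sufficiently large $n$, all $0<a\le L^2$ and every selection rule $u$,*
$$\mathcal G(u,a)\le(a-L)_++4\sqrt{\log L}.$$

The proofs are in Appendices 8.3 and 8.4. Together the four theorems establish (1) for $a=xL$ with any fixed $x\neq1$.

They also show that SRIC is asymptotically minimax. Its worst shortfall against the best model is at most $L+C$. By Theorem 3.2, the worst shortfall of any portfolio rule is at least $L-4\sqrt{\log L}-o(1)$. The worst shortfall conceals a difference, however: selection keeps paying $L$ above the threshold, and the blend does not.

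### 4.2. Relation to AIC

In the present units AIC maximizes $R_m^2-2k_m$. Paulsen and Söhl observe that it prefers smaller models than SRIC. This preference can cost the entire Sharpe ratio.

Take nested models with $\mu_{n+1}^2=n/2$ and all other coordinates of $\mu$ zero. By Lemma 8.1 below, $a_n\ge(1-o(1))\sqrt{n/6}$, while $\hat\tau_m=0$ for $m<n$. AIC selects model $n$ only if $R_n^2-R_1^2\ge2(n-1)$. The left side has mean $3n/2-1$ and variance $O(n)$, so this has probability $O(1/n)$. Since $|\hat\tau_n|\le\sqrt{n/2}$, the expected Sharpe ratio under AIC is $O(n^{-1/2})$.

Hence AIC guarantees nothing up to levels of order $\sqrt n$. The guarantee of SRIC becomes positive at about $2\sqrt{\log\log n}$.

## 5. Applications

For nested models the blend (3) multiplies the $i$-th orthogonalized Markowitz weight $X_i$ by $\sum_{m\ge i-1}\pi_m\phi(S_m)/R_m$. It thus replaces the cut-off at $\hat m$ by a decreasing sequence of shrinkage factors. It needs no input beyond what is already computed for selection by SRIC.

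Table 2 gives the threshold in annualized units.

| $n$ | 10 | 100 | 10,000 |
|---|---|---|---|
| nested | 0.73 | 0.85 | 0.98 |
| uncorrelated | 0.96 | 1.36 | 1.92 |

**Table 2:** The threshold $L/\sqrt T$ for $T=10$ years.

These values indicate orders of magnitude only. We have not optimized the constants, and at such sizes the remainder terms in our theorems are not small compared with $L$.

## 6. Extensions

First, the all-or-nothing law requires some structure. Take $n$ uncorrelated groups of a large dimension $d$, and add one common group of dimension $3d$ to every model. Use the prior of Appendix 8.3 with $\beta=0$, and give the common coordinates independent $N(0,\alpha/\sqrt d)$ means as well, where $\alpha\sim L$. As in Step 1 there, the best model has $a_m\ge2\alpha-1$ with high probability. The posterior mean on the common group has expected norm at most $\sqrt3\,\alpha$, and by Step 2 the other groups contribute $o(1)$. At a level of about $2L$, no rule therefore guarantees more than about $\sqrt3L$. We do not know a characterization of the families that obey (1).

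Second, we locate the jump within a window of width $O(\sqrt{\log L})$ but do not determine the guarantee inside it. Nor do we claim that the remainder $\log a/a$ is optimal.

Third, we have treated $\Sigma$ as known. Theorem 3.2 continues to hold for an investor who has to estimate it. The positive results would need an additional error term.

## 7. Conclusion

We asked how much of the out-of-sample Sharpe ratio of the best fitted model can be secured without knowing which model it is. An investor who must choose one model pays the price $L$, and SRIC pays no more than that to first order. An investor who may blend nested or uncorrelated models faces a threshold at $L$. Below it she can guarantee nothing, and above it the SRIC blend matches the best model up to a vanishing error.

## 8. Appendix

### 8.1. Preliminaries

We use two standard facts about $X\sim N(\mu,I)$.

- *Stein's identity* (Stein 1981). If $w$ is a bounded, locally Lipschitz vector field with integrable derivatives, then $\mathbb E[\mu^\top w]=\mathbb E[X^\top w-\operatorname{div}w]$.
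- *Gaussian concentration.* A $K$-Lipschitz function of $X$ exceeds its mean by $h$ with probability at most $e^{-h^2/(2K^2)}$. The same holds for the lower tail.

**Lemma 8.1.** *With $s=\|P_m\mu\|^2$,*
$$\frac{s}{\sqrt{s+d_m+2}}\le a_m\le\frac{s+1}{\sqrt{s+d_m}}.$$

*Proof.* The function $x\mapsto\sqrt x-k_m/\sqrt x$ is concave and $\mathbb E[R_m^2]=s+d_m$. The upper bound follows from (2) and Jensen's inequality.

For the lower bound we use the identity $\mathbb E[g(R_m^2)P_mX]=\mathbb E[g(V)]\,P_m\mu$, where $V$ is noncentral $\chi^2$ with $d_m+2$ degrees of freedom and mean $s+d_m+2$ (Bock 1975). It gives $a_m=s\,\mathbb E[V^{-1/2}]$, and Jensen's inequality applies again. ∎

**Lemma 8.2.** *For nested or uncorrelated models, let $\mathcal A$ be the $\sigma$-field generated by the absolute values $|X_i|$. Then*
$$\mathbb E[\hat\tau_m\mid\mathcal A]\ge0,\qquad\mathbb E[(\hat\tau_m)_-\mid\mathcal A]\le\frac1{2R_m}.$$

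*Proof.* Reversing the signs of all coordinates in model $m$ preserves the $|X_i|$, changes the sign of $\hat\tau_m$, and multiplies the density by $e^{-2R_m\hat\tau_m}$. Given $X$ up to this reversal, $\hat\tau_m$ is therefore negative with probability at most $1/(1+e^{2R_m|\hat\tau_m|})$. This is at most $1/2$ and at most $1/(2R_m|\hat\tau_m|)$. ∎

### 8.2. Proof of Theorem 3.1

We derive an unbiased estimate of the return of the blend and bound it from below pointwise.

**Step 1: an unbiased estimate.** Put
$$c_m=\pi_m\phi(S_m),\qquad N=\sqrt{1+\|v\|^2},\qquad w=v/N,\qquad\gamma_m=u_m^\top w.$$
In both families $u_j^\top u_m\ge0$. Hence $0\le\gamma_m\le1$ and $c_m\le\|v\|$.

Both $w$ and $u^B-w$ are combinations of the $u_m$ with bounded, nonnegative, $\mathcal A$-measurable coefficients. Lemma 8.2 gives
$$\mathbb E[\mu^\top u^B]\ge\mathbb E[\mu^\top w]\ge0.$$
By enlarging $C$, we may therefore assume that $a$ exceeds any fixed absolute constant.

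Since $\phi(S_m)=0$ for $R_m\le\sqrt{k_m}$, the field $v$ is locally Lipschitz. Almost everywhere,
$$\nabla v=\sum_m\Big[\pi_m\phi'(S_m)\Big(1+\frac{k_m}{R_m^2}\Big)u_mu_m^\top+\frac{c_m}{R_m}\big(P_m-u_mu_m^\top\big)\Big],\qquad\nabla w=\frac{(I-ww^\top)\nabla v}{N}.$$
Because $c_m\le N$ and $\phi'(s)\le1+s\phi(s)$, the derivatives of $w$ grow at most linearly. Stein's identity gives $\mathbb E[\mu^\top w]=\mathbb E[G]$ with $G=X^\top w-\operatorname{div}w$, that is,
$$NG=X^\top v-\operatorname{tr}\nabla v+w^\top(\nabla v)w.$$
The matrix $P_m-u_mu_m^\top$ is positive semidefinite with trace $k_m$, and $1+k_m/R_m^2\le2$ whenever $S_m>0$. Hence
$$NG\ge\sum_m\pi_m\big[S_m\phi(S_m)-2\phi'(S_m)(1-\gamma_m^2)\big].$$
Moreover $N=1/N+\sum_mc_m\gamma_m$. For every $b\ge0$ we conclude that
$$N(G-b)\ge-b+\sum_m\pi_mF_b(S_m,\gamma_m),\tag{4}$$
where
$$F_b(s,\gamma)=\phi(s)(s-b\gamma)-2\phi'(s)(1-\gamma^2).$$

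**Step 2: bounds on $F_b$.** On each of the three pieces of $\phi$ we have $s\phi-2\phi'\ge\phi-3/J$. On the last piece this uses $\ell\ge2$. Therefore
$$F_b(s,\gamma)\ge\phi(s)(1-b\gamma)-3/J.$$
Taking $b=0$ in (4) shows that $G\ge-3$ almost everywhere.

Now let $b\ge\ell$. Since $1-b\gamma\ge-b^2\gamma^2/4$ and $\phi$ is nondecreasing,
$$F_b(s,\gamma)\ge-\tfrac14b^2\phi(b)\,\gamma^2\,\mathbf 1\{s>0\}-3/J\qquad\text{for }s<b.\tag{5}$$
For $s\ge b$ we have $2\phi'(s)=s\phi(s)/4$. With $1-\gamma^2\le2(1-\gamma)$ this gives
$$F_b(s,\gamma)\ge\phi(s)\big[(s-b)\gamma+\tfrac12s(1-\gamma)\big]\ge\tfrac12\phi(s)(s-b)\qquad\text{for }s\ge b.\tag{6}$$

**Step 3: diversification.** Let $A=\{m:0<S_m<b\}$. We claim that
$$\sum_{m\in A}\pi_m\gamma_m^2\le5+4b.\tag{7}$$
For uncorrelated models the $u_m$ are orthonormal, so the sum is at most $1$.

For nested models the sum is at most the largest eigenvalue of $\sum_{m\in A}\pi_mu_mu_m^\top$. This matrix has the same nonzero eigenvalues as the nonnegative matrix $(\pi_mu_j^\top u_m)_{j,m\in A}$, so it suffices to bound the row sums of the latter. For $m\in A$ we have $\sqrt m<R_m<\sqrt m+b$. Thus for $j\le m$ in $A$,
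$$u_j^\top u_m=R_j/R_m\le(1+b)\sqrt{j/m}.$$
Treating the term $m=n$ separately, the sum of row $j$ is at most
$$1+(1+b)\Big(\sum_{m\le j}\frac1{\sqrt{jm}}+\sum_{m>j}\frac{\sqrt j}{m^{3/2}}\Big)\le1+4(1+b).$$
This proves (7).

Insert (5), (6) and (7) into (4). As $b\ge2$ and $\phi(b)\ge1$, the negative terms total at most
$$b+3+\tfrac14b^2(5+4b)\phi(b)\le3b^3\phi(b).$$
Hence, for almost every $X$ and all $b\ge\ell$,
$$\sum_m\pi_m\phi(S_m)(S_m-b)_+\ge6b^3\phi(b)\quad\Longrightarrow\quad G\ge b.\tag{8}$$
This statement is pointwise, so $b$ may depend on $X$.

**Step 4: enough weight on good models.** Fix $\mu$ and an index $k$ with $a_k\ge a$. We construct a probability vector $\nu$ with
$$\nu_m\le2a^2\pi_m,\qquad\sum_m\nu_ma_m\ge a-3/a.\tag{9}$$
For uncorrelated models take the point mass at $k$.

For nested models let $\nu$ be the law of $\min(j,n)$, where $j$ is uniform on the integers in $[k,k(1+a^{-2})]$. There are at least $k/a^2$ such integers, none exceeds $2k$, and $\pi_n=1$. This gives the first part of (9).

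For the second part put $s=\|P_k\mu\|^2$ and $Q=s+k+1$. Lemma 8.1 gives $a\le(s+1)/\sqrt Q$, and hence $a^2\le s+1\le Q$. For $m$ in the support of $\nu$ we have $\|P_m\mu\|^2\ge s$, so the same lemma yields
$$a_m\ge\frac{s}{\sqrt{s+m+3}}\ge\frac{(s+1)(1-a^{-2})}{\sqrt{Q(1+3a^{-2})}}\ge a-\frac3a.$$

**Step 5: conclusion.** Let $\bar S=\sum_m\nu_m(S_m)_+$. This is a $2$-Lipschitz function of $X$, and $\mathbb E[\bar S]\ge a-3/a$ by (2) and (9). The event
$$\Omega=\{\bar S\ge a-3/a-4\sqrt{\log a}\}$$
therefore has probability at least $1-a^{-2}$.

Put $\Delta=96(\log a)/a$ and $b=\bar S-\Delta$. For large $a$ we have on $\Omega$
$$b\ge a-5\sqrt{\log a}+1\ge\max(\ell,a/2).$$
The function $s\mapsto\phi(s)(s-b)_+$ is then convex. By (9) and Jensen's inequality,
$$\sum_m\pi_m\phi(S_m)(S_m-b)_+\ge\frac{\Delta\,\phi(b+\Delta)}{2a^2}\ge\frac{\Delta\,e^{b\Delta/8}}{2a^2}\,\phi(b).$$
The premise of (8) thus holds if $\Delta e^{b\Delta/8}\ge12a^2b^3$. At $b=a/2$ this reads $96a^5\log a\ge\frac32a^5$, which is true. It remains true for larger $b$, because $e^{b\Delta/8}/b^3$ increases for $b\ge a/(4\log a)$.

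So $G\ge\bar S-\Delta$ on $\Omega$. Off $\Omega$ we have $G\ge-3\ge\bar S-a-3$. Altogether,
$$\mathbb E[\mu^\top u^B]\ge\mathbb E[G]\ge a-\frac3a-\Delta-\frac{a+3}{a^2}.\qquad∎$$

### 8.3. Proof of Theorems 3.2 and 4.2

We give all large models a common baseline and hide an additional signal in one of many blocks. Let $0<a\le L^2$ and put
$$\alpha=L-3\sqrt{\log L},\qquad\beta=(a+2-\alpha)_+,\qquad D_0=(\log n)^5.$$
Note that $L^2\le4D_0^{1/5}$ and $\beta\le L^2+2$. All error terms refer to $n\to\infty$ and are uniform in $a$, in the rule and in the dimensions.

We choose $B$ disjoint blocks of coordinates, of sizes $D_j\ge D_0$, such that each block fills at least the fraction $1-1/L$ of some model.

- For uncorrelated models the blocks are the models themselves, and $B=n$.
- For nested models let $q=\lceil L\rceil$ and take the blocks $\{q^{j-1}<i\le q^j\}$ with $\sqrt n\le q^{j-1}$ and $q^j\le n$. Then $B\sim\log n/(2\log q)$.

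In both cases $L_B:=2\sqrt{\log B}=L-o(1)$.

Fix a vector $\mu^0$ with $\|P_m\mu^0\|^2=\beta\sqrt{d_m}$ if $d_m\ge D_0$, and $P_m\mu^0=0$ otherwise. Such a vector exists in both families. Draw a block $j$ uniformly. Let $\zeta$ have independent $N(0,\sigma_j)$ coordinates on that block, with variance $\sigma_j=\alpha/\sqrt{D_j}$, and let it vanish elsewhere. Put $\mu=\mu^0+\zeta$ and $Y=X-\mu^0$. Expectations now include this prior.

**Step 1: some model reaches level $a$.** Given $j$, let $m$ be the model that belongs to block $j$, let $d=d_m$, and let $s=\|P_m\mu\|^2$. Then
$$\mathbb E[s\mid j]=\beta\sqrt d+\alpha\sqrt{D_j}\ge(a+1)\sqrt d,\qquad\operatorname{Var}(s\mid j)\le2\alpha^2+4\sigma_j\beta\sqrt d=O(L^3).$$
By Chebyshev's inequality, the event $\Omega=\{s\ge(a+\frac12)\sqrt d\}$ fails with conditional probability $O(L^3/d)$. On $\Omega$, Lemma 8.1 gives
$$a_m\ge a+\tfrac12-O(L^4/\sqrt d)\ge a.$$
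By Cauchy–Schwarz, $\mathbb E[\|\zeta\|\mathbf 1_{\Omega^c}\mid j]=O(L^2d^{-1/4})=o(1)$. For every rule $u$ it follows that
$$\mathbb P(\Omega)\,\mathcal G(u,a)\le\mathbb E[\mu^\top u\,\mathbf 1_\Omega]\le\mathbb E[(u^\top\mu^0)_+]+\mathbb E[\zeta^\top u]+o(1).\tag{10}$$

**Step 2: the hidden signal earns nothing.** Let $\mathbb E_0$ refer to $Y\sim N(0,I)$, and let $Y_j$ be the projection of $Y$ onto block $j$. Given $j$, the likelihood ratio of $Y$ is
$$\Lambda_j=(1+\sigma_j)^{-D_j/2}\exp\Big(\frac{\sigma_j\|Y_j\|^2}{2(1+\sigma_j)}\Big),$$
and $\mathbb E[\zeta\mid Y,j]=\sigma_jY_j/(1+\sigma_j)$. The $Y_j$ are orthogonal. For $1\le p\le2$ we obtain
$$\mathbb E[\zeta^\top u]\le\frac1B\,\mathbb E_0\Big[\Big(\sum_j\Lambda_j^2\sigma_j^2\|Y_j\|^2\Big)^{1/2}\Big]\le\frac1B\Big(\sum_j\mathbb E_0\big[\Lambda_j^p\sigma_j^p\|Y_j\|^p\big]\Big)^{1/p}.$$
Put $\omega_j=(1+\sigma_j)/(1-(p-1)\sigma_j)$. Rescaling the Gaussian integral and using $\mathbb E_0\|Y_j\|^p\le D_j^{p/2}$ gives
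$$\mathbb E_0\big[\Lambda_j^p\sigma_j^p\|Y_j\|^p\big]\le\alpha^p(1+\sigma_j)^{-pD_j/2}\omega_j^{(D_j+p)/2}=\alpha^p\exp\Big(\frac{p(p-1)\alpha^2}{4}+O\Big(\frac{\alpha^3}{\sqrt{D_j}}\Big)\Big).$$
The error term is $o(1)$. Choose $p=L_B/\alpha$, which lies in $[1,2]$ for large $n$. Then
$$\mathbb E[\zeta^\top u]\le(1+o(1))\,\alpha\,e^{-(L_B-\alpha)^2/4}=L^{-5/4+o(1)}\to0.$$

If $a\le L-4\sqrt{\log L}$, then $\beta=0$ and $\mu^0=0$ for large $n$, and (10) gives $\mathcal G(u,a)\le o(1)$. Since $\mathcal G(u_1,a)\ge0$ by Lemma 8.1, this proves Theorem 3.2.

**Step 3: a single model earns only the baseline.** If $d_m<D_0$ then $u_m^\top\mu^0=0$, so let $d=d_m\ge D_0$. Given $j$, the coordinates of $Y$ are independent centred normal variables with variances in $[1,2]$. In particular $R_m$ stochastically dominates a $\chi_d$ variable, whose mean is at least $\sqrt d-1$. Outside an event of probability at most $2e^{-d^{1/4}/4}$ we therefore have
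$$R_m\ge\sqrt d-d^{1/8}\quad\text{and}\quad Y^\top P_m\mu^0\le d^{1/8}\|P_m\mu^0\|.$$
Since $\beta=O(d^{1/5})$, these inequalities imply
$$u_m^\top\mu^0=\frac{\beta\sqrt d+Y^\top P_m\mu^0}{R_m}\le\frac{\beta+\sqrt\beta\,d^{-1/8}}{1-d^{-3/8}}=\beta+o(1).$$
On the exceptional event we use $u_m^\top\mu^0\le\|P_m\mu^0\|\le d$. As $d^{1/4}\ge(\log n)^{5/4}$, we have $d\,e^{-d^{1/4}/4}=o(1/n)$. Summing the exceptional contributions over $m$ gives
$$\mathbb E\big[\max_m(u_m^\top\mu^0)_+\big]\le\beta+o(1).$$

Also $\beta\,\mathbb P(\Omega^c)=o(1)$. For a selection rule, (10) and Step 2 now yield $\mathcal G(u,a)\le\beta+o(1)$. Since $\beta\le(a-L)_++3\sqrt{\log L}+2$, Theorem 4.2 follows. ∎

### 8.4. Proof of Theorem 4.1

**Part 1.** We first show that for every model and every $t\ge0$,
$$\mathbb P(S_m-\hat\tau_m\ge t)\le2e^{-t^2/4}.\tag{11}$$
Write $k=k_m$. In polar coordinates, $(R_m,u_m)$ has a density proportional to $r^ke^{-r^2/2+r\mu^\top u}$. Yang, Barber, Jain and Lafferty (2016) use this representation for selective inference. Put
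$$H(\tau,x)=\int_{r>0,\ r-k/r\ge x}r^ke^{-r^2/2+r\tau}\,dr,\qquad H(\tau)=H(\tau,-\infty).$$
We claim that for all real $\tau$,
$$H(\tau,\tau+t)\le e^{-t^2/4}H(|\tau|).\tag{12}$$
Setting $\tau=\mu^\top u$ and integrating over the sphere then gives (11), because $H(|\tau|)\le H(\tau)+H(-\tau)$.

Let $\tau\ge0$ and $V(r)=r^2/2-r\tau-k\log r$. Define $r_0\le r_1$ by $V'(r_0)=0$ and $V'(r_1)=t$. Since $r_0\ge\sqrt k$, we have $0\le V''\le2$ on $[r_0,\infty)$. Hence
$$V(r_1)-V(r_0)\ge\tfrac12\int_{r_0}^{r_1}V'V''\,dr=t^2/4.$$
By convexity, $V(r+r_1-r_0)\ge V(r)+t^2/4$ for all $r\ge r_0$. Integrating $e^{-V}$ gives (12).

Now let $\tau=-c<0$ and $y=(t-c)_+$. On the domain of integration $r\ge y$, so the case $\tau=0$ gives
$$H(-c,t-c)\le e^{-cy-y^2/4}H(0).$$
The substitution $r\mapsto r+c$ shows that $H(0)\le e^{-c^2/2}H(c)$. Finally, $c^2/2+cy+y^2/4\ge(c+y)^2/4\ge t^2/4$. This completes the proof of (12).

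Let $Z=\max_m(S_m-\hat\tau_m)_+$. By (11), $\mathbb P(Z^2/4>x)\le2ne^{-x}$, and therefore $\mathbb E[Z^2/4]\le\log(2en)$. With (2) we get
$$\mathbb E[\hat\tau_{\hat m}]\ge\mathbb E[\max_mS_m]-\mathbb E[Z]\ge\max_ma_m-2\sqrt{\log(2en)}.$$

**Part 2.** The index $\hat m$ is $\mathcal A$-measurable, so $\mathbb E[\hat\tau_{\hat m}]\ge0$ by Lemma 8.2. For uncorrelated models the claim now follows from Part 1.

For nested models put $W=S_{\hat m}-(\hat\tau_{\hat m})_+$. On $\{S_{\hat m}\ge0\}$ we have $R_{\hat m}\ge1$. Lemma 8.2 and (2) give
$$\mathbb E[\hat\tau_{\hat m}]\ge\mathbb E\big[(\hat\tau_{\hat m})_+\mathbf 1\{S_{\hat m}\ge0\}\big]-\tfrac12\ge\max_ma_m-\mathbb E[W_+]-\tfrac12.$$
It remains to show that $\mathbb E[W_+]\le L+C$. We use the method of mixtures (Robbins 1970). For $0<\lambda<1$ let
$$M_m(\lambda)=\prod_{i\le m+1}(1-\lambda)\exp\big(\lambda X_i(X_i-\mu_i)-\lambda^2X_i^2/2\big).$$
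The $i$-th factor is the ratio of the densities of $X_i/(1-\lambda)$ and $X_i$, evaluated at $X_i$. So $M_m(\lambda)$ is a martingale in $m$ with mean one. With $y=\lambda R_m$,
$$\log M_m(\lambda)=y(S_m-\hat\tau_m)-y^2/2+m\big(\lambda+\log(1-\lambda)\big)+\log(1-\lambda).$$

Fix $t\ge4$ and suppose that $W\ge t$. Take $m=\hat m$ and any $\lambda$ with $y\in[t/2-1,\,t/2]$. Then $R_m\ge S_m\ge t$, so that $\lambda\le1/2$ and
$$m=R_m(R_m-S_m)\le R_m^2(1-\lambda).$$
Using $\lambda+\log(1-\lambda)\ge-\lambda^2/(2(1-\lambda))$, we find
$$\log M_{\hat m}(\lambda)\ge yt-y^2-\log2\ge t^2/4-1-\log2.\tag{13}$$
These values of $\lambda$ have mass at least $2/t$ under $d\lambda/\lambda$.

We next confine them to a deterministic interval. Let $h=\sqrt{n+1}+t$. With probability at least $1-e^{-t^2/2}$ we have $\|X-\mu\|\le h$. We always have $R_{\hat m}\ge R_n-\sqrt n$: this is trivial if $R_n<\sqrt n$, and otherwise follows from $R_{\hat m}\ge S_{\hat m}\ge S_n$. Hence, if $W\ge t$ and $\|X-\mu\|\le h$,
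$$r_-:=\max(1,\|\mu\|-2h)\le R_{\hat m}\le\|\mu\|+h=:r_+,\qquad r_+/r_-\le1+3h.$$
The values of $\lambda$ in (13) then lie in $\mathcal I=[t/(4r_+),\,t/(2r_-)]\cap(0,\frac12]$.

The nonnegative martingale $\int_{\mathcal I}M_m(\lambda)\,d\lambda/\lambda$ has mean at most $\log(2+6h)\le C(J+\log t)$. On the event under consideration it reaches $e^{t^2/4}/(et)$. Doob's maximal inequality gives
$$\mathbb P(W\ge t)\le e^{-t^2/2}+Ct\,(J+\log t)\,e^{-t^2/4}.$$
Since $J=e^{L^2/4}$, the integral of the right side over $t\ge\max(L,4)$ is bounded by an absolute constant. Thus $\mathbb E[W_+]\le L+C$. ∎
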